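\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vd}{\mathbf d}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\veta}{\boldsymbol\eta}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
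\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of the representation theorem for high-dimensional time-varying coefficient models}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Chen and He's decomposition of the Lasso bias-corrected ridge estimator into a Gaussian vector and an explicitly bounded bias. The variation of the coefficients over the smoothing window is collected in one vector, whose length is bounded by one integral. This bound serves both the ridge and the Lasso estimator. The proof needs no Taylor expansion, singular value decomposition or auxiliary lemma. It keeps the original penalty level, holds in finite samples, uses one derivative instead of two, and improves a constant. One clause of the original theorem, the refined bias bound under the null hypothesis, omits a diagonal term, and we show by an example that it is false as printed. We prove that clause with the off-diagonal bias correction to which the original proof refers, and all other clauses without change.
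\end{abstract}

\section{Introduction}

The time-varying coefficient model (TVCM) describes observations taken at the times $t_i=i/n$ by
\begin{equation}
\label{eqn:tvcm}
y_i=\vx_i^\top\bbeta(t_i)+e_i,\qquad i=1,\dots,n.
\end{equation}
The predictors $\vx_i=(X_{i1},\dots,X_{ip})^\top$ are deterministic, the errors $e_i$ are centered, and $\bbeta:[0,1]\to\mathbb R^p$ is a smooth path of sparse vectors. The problem is to test $H_{0,j,t}:\beta_j(t)=0$ at a given time $t$, when $p$ may exceed the number of observations near $t$.

For constant coefficients, Shao and Deng \cite{shaodeng} studied ridge regression as an estimator of the projection of $\bbeta$ onto the row space of the design. B\"uhlmann \cite{buhlmann} obtained p-values by correcting the projection bias with the Lasso; a different correction is due to Zhang and Zhang \cite{zhangzhang}. Chen and He \cite{chenhe} carried B\"uhlmann's method over to (\ref{eqn:tvcm}) by kernel smoothing. Their main result, Theorem 3.1 of \cite{chenhe}, represents the estimation error as a Gaussian vector plus a bias. Later work on inference for high-dimensional TVCM, such as \cite{lawritov,bodelet}, treats other estimators under other assumptions, and we know of no second proof of this theorem.

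The proof in \cite{chenhe} starts from a second-order Taylor expansion of $\bbeta(\cdot)$. It bounds three ridge bias terms by singular value decompositions, and bounds the two Taylor terms again for the Lasso. It rests on three lemmas, a generalized Marshall--Olkin inequality, and a result of Zhou, Lafferty and Wasserman \cite{zlw} on the almost-everywhere sparsity of derivatives.

Here the effect of time variation is kept as a single drift vector $\vd$. The derivative $\bbeta'(\tau)$ is sparse at every $\tau$, so the restricted maximum eigenvalue can be applied under an integral sign to bound $|\vd|_2$. Nothing else about $\vd$ is needed. The whole ridge bias is then bounded by taking one inner product with the normal equations. For the Lasso we use the usual basic inequality, with the familiar device of distinguishing whether or not the approximation error dominates; see \cite{brt} and \cite[Chapter 6]{bvdg}. The algebraic decomposition of the estimator is that of \cite{buhlmann,chenhe}. Bodelet et al.\ \cite{bodelet} also leave the smoothing bias unexpanded, but their sparsity parameter counts every coefficient that is active somewhere in a window. The integral bound needs sparsity only at each separate time, as assumed in \cite{chenhe}.

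Section \ref{sec:method} defines the estimators. Section \ref{sec:results} states the theorem, explains the necessary amendment to its last clause, and treats dependent errors. A brief discussion is in Section \ref{sec:discussion}, and the proofs are in Section \ref{sec:proof}. The counterexample, which the proofs do not use, is verified in the Supplementary Material.

\section{Method}
\label{sec:method}

\subsection{Notation and preliminaries}

We keep the notation of \cite{chenhe}. For a bandwidth $b_n$ and $t\in\varpi=[b_n,1-b_n]$, put $N_t=\{i:|t_i-t|\le b_n\}$. A kernel $K$ gives the weights
\[
w(i,t)=\frac{K((t_i-t)/b_n)}{\sum_{m\in N_t}K((t_m-t)/b_n)},\qquad i\in N_t.
\]
Their minimum and maximum are $\underline w_t$ and $\overline w_t$, and $W_t$ is the diagonal matrix they form. The matrix $\cX_t$ has rows $w(i,t)^{1/2}\vx_i^\top$, and the vectors $\cY_t$ and $\cE_t$ have entries $w(i,t)^{1/2}y_i$ and $w(i,t)^{1/2}e_i$, for $i\in N_t$. Set
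\[
\hat\Sigma_t=\cX_t^\top\cX_t,\qquad
\hat\Sigma_t^\diamond=\frac1{|N_t|}\sum_{i\in N_t}\vx_i\vx_i^\top,\qquad
L_{t,\ell}=\max_{j\le p}\Big[\sum_{i\in N_t}w(i,t)^\ell X_{ij}^2\Big]^{1/2}.
\]
Let $P=P_{\cR_t}$ be the orthogonal projection onto $\cR_t=\mathrm{span}(\vx_i:i\in N_t)$, which is the range of $\hat\Sigma_t^\diamond$, and let $\btheta(t)=P\bbeta(t)$. With $\Sigma_{e,t}$ the covariance matrix of $(e_i)_{i\in N_t}$, define
\[
\Omega(\lambda)=(\hat\Sigma_t+\lambda I_p)^{-1}\cX_t^\top W_t^{1/2}\Sigma_{e,t}W_t^{1/2}\cX_t(\hat\Sigma_t+\lambda I_p)^{-1}.
\]

For a vector, $|\vb|_q$ is the $\ell^q$ norm, $|\vb|_0$ is the number of nonzero entries, and $\vb_S$ is the restriction to an index set $S$. For a matrix, $|M|_\infty=\max_{j,k}|M_{jk}|$. If $M$ is nonnegative definite, then $\rho_{\max}(M)$ is its largest eigenvalue, $\rho_{\min\neq0}(M)$ is its smallest nonzero eigenvalue, and $\rho_{\max}(M,s)$ is the maximum of $\vb^\top M\vb$ over unit vectors with $|\vb|_0\le s$. Throughout, $p\ge2$ and $s\in\{1,\dots,p\}$.

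\subsection{Estimators}

For $\lambda_1,\lambda_2>0$, the time-varying Lasso and ridge estimators are
\[
\tilde\bbeta(t)\in\arg\min_{\vb\in\mathbb R^p}\big\{|\cY_t-\cX_t\vb|_2^2+\lambda_1|\vb|_1\big\},\qquad
\tilde\btheta(t)=(\hat\Sigma_t+\lambda_2I_p)^{-1}\cX_t^\top\cY_t.
\]
Any Lasso minimizer may be used. The estimator of Chen and He is
\begin{equation}
\label{eqn:estimator}
\hat\bbeta(t)=\tilde\btheta(t)-(P-I_p)\tilde\bbeta(t).
\end{equation}
Under $H_{0,j,t}$ the projection bias $\theta_j(t)-\beta_j(t)$ equals $\sum_{k\ne j}P_{jk}\beta_k(t)$. Estimating this sum gives the local version of B\"uhlmann's statistic \cite[(2.9)]{buhlmann},
\begin{equation}
\label{eqn:null-estimator}
\hat\beta_j^\circ(t)=\tilde\theta_j(t)-\sum_{k\ne j}P_{jk}\tilde\beta_k(t)=\hat\beta_j(t)-(1-P_{jj})\tilde\beta_j(t).
\end{equation}

\section{Asymptotic results}
\label{sec:results}

We work under the following assumptions at the time $t$ of interest.
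\begin{enumerate}
\item {\bf Error.} $e_1,\dots,e_n$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$.

\item {\bf Sparsity.} $|\bbeta(\tau)|_0\le s$ for every $\tau\in[0,1]$.

\item {\bf Smoothness.}
\begin{enumerate}
\item Each $\beta_j(\cdot)$ is continuously differentiable, with $|\beta_j'|\le C_0$.
\item $\rho_{\max}(\hat\Sigma_t^\diamond,s)\le\varepsilon_0^{-2}$.
\end{enumerate}

\item {\bf Identifiability.}
\begin{enumerate}
\item $\rho_{\min\neq0}(\hat\Sigma_t^\diamond)\ge\varepsilon_0^2>0$.
\item For some $\phi_0>0$, we have $|\cX_t\vb|_2^2\ge\phi_0^2|\vb_S|_1^2/s$ whenever $|S|=s$ and $|\vb_{S^c}|_1\le3|\vb_S|_1$.
\end{enumerate}
\end{enumerate}
These follow from Assumptions 1, 2, 3 and 5 of \cite{chenhe}; the remaining assumptions there are not needed. As usual, $\phi_0$ is a compatibility constant, so the outer infimum in its definition \cite[(16)]{chenhe} is to be read as a supremum.

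\begin{thm}[Representation]
\label{thm:representation}
Let $t\in\varpi$, let Assumptions 1--4 hold, and suppose that $C\le|N_t|\underline w_t\le|N_t|\overline w_t\le C^{-1}$ with $C\in(0,1)$. Take any $\lambda_2>0$ and
\begin{equation}
\label{eqn:penalty}
\lambda_0=4\sigma L_{t,2}\sqrt{\log p},\qquad
\lambda_1\ge2\big(\lambda_0+2C_0L_{t,1}b_n(s|N_t|\overline w_t)^{1/2}\varepsilon_0^{-1}\big).
\end{equation}
Then
\begin{equation}
\label{eqn:decomposition}
\hat\bbeta(t)=\bbeta(t)+\vz(t)+\bgamma(t),\qquad\vz(t)\sim N(\vzero,\Omega(\lambda_2)),
\end{equation}
and on an event of probability at least $1-2/p$,
\begin{equation}
\label{eqn:bias}
|\gamma_j(t)|\le\frac{\lambda_2|\btheta(t)|_2+\sqrt2\,C_0s^{1/2}b_n}{C\varepsilon_0^2}+\frac{4\lambda_1s}{\phi_0^2}|P-I_p|_\infty,\qquad j=1,\dots,p.
\end{equation}
For each $j$ with $\beta_j(t)=0$, put $\gamma_j^\circ(t)=\gamma_j(t)-(1-P_{jj})\tilde\beta_j(t)$. Then
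\begin{equation}
\label{eqn:marginal}
\frac{\hat\beta_j(t)-\gamma_j(t)}{\Omega_{jj}^{1/2}(\lambda_2)}
=\frac{\hat\beta_j^\circ(t)-\gamma_j^\circ(t)}{\Omega_{jj}^{1/2}(\lambda_2)}\sim N(0,1),
\end{equation}
and on the same event
\begin{equation}
\label{eqn:null-bias}
|\gamma_j^\circ(t)|\le\frac{\lambda_2|\btheta(t)|_2+\sqrt2\,C_0s^{1/2}b_n}{C\varepsilon_0^2}+\frac{4\lambda_1s}{\phi_0^2}\max_{k\ne j}|P_{jk}|.
\end{equation}
\end{thm}

\begin{rmk}
As $p\to\infty$, statements (\ref{eqn:decomposition})--(\ref{eqn:marginal}) give conclusions (18)--(21) of \cite[Theorem 3.1]{chenhe}, for the same estimator and the same range of $\lambda_1$. The constant $2$ there has become $\sqrt2$, and the condition $\lambda_2=o(1)$ has been dropped.
\end{rmk}

\begin{rmk}
\label{rmk:null}
The last conclusion, \cite[(22)]{chenhe}, is (\ref{eqn:null-bias}) with $2$ for $\sqrt2$ and with $\gamma_j(t)$ for $\gamma_j^\circ(t)$. Its justification in \cite{chenhe} is that the projection bias has no diagonal term under $H_{0,j,t}$. That argument applies to the statistic (\ref{eqn:null-estimator}). In (\ref{eqn:estimator}), however, the \emph{estimated} bias retains the term $(1-P_{jj})\tilde\beta_j(t)$. The printed bound follows from (\ref{eqn:null-bias}) when $\tilde\beta_j(t)=0$, but the assumptions do not prevent the Lasso from selecting a null variable. The next example shows that the amendment cannot be avoided, even by redefining $\gamma_j(t)$ or enlarging the constants.
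\end{rmk}

\begin{exmp}
\label{exmp:counter}
Let $q\ge37$ be odd and tend to infinity, and put $m=q-1$, $p=q+1$ and $n=2q^2$. Let $\vf_1,\dots,\vf_q$ be the standard basis of $\mathbb R^q$, let $\vg=m^{-1/2}(\vf_1+\dots+\vf_m)$, and form the $q\times p$ matrix
\[
H=\big[\,\vg,\ \tfrac14(\vg+\vf_q),\ \vf_1,\dots,\vf_m\,\big].
\]
Let $\vx_1^\top,\vx_2^\top,\dots$ run cyclically through the rows of $\sqrt q\,H$. Take $\bbeta(\cdot)\equiv(0,1,0,\dots,0)^\top$, $\sigma=1$, $t=1/2$, the uniform kernel, and
\[
b_n=\nu/(4q)\ \text{ with }\nu\in\{1,3\},\qquad\lambda_1=2\lambda_0+40b_n,\qquad\lambda_2=1/n.
\]
The hypotheses of Theorem \ref{thm:representation}, and the additional ones in \cite{chenhe}, hold with $s=C_0=1$, $C=1/2$, $\varepsilon_0=1/10$ and $\phi_0=1/16$. For $\nu=1$, the design conditions hold throughout $\varpi$ and $\cX_t$ has full row rank $|N_t|<p$. For $\nu=3$, they also hold in the truncated windows at the ends of $[0,1]$.

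For the null coordinate $j=1$, the right side of (\ref{eqn:null-bias}) is $o(q^{-1/2})$ and $\Omega_{11}(\lambda_2)=O(q^{-1})$, whereas
\begin{equation}
\label{eqn:counter}
\hat\beta_1(t)=\lambda_1/2+O_\Prob(q^{-1/2}),\qquad\lambda_1\asymp(q^{-1}\log q)^{1/2}.
\end{equation}
Hence $\Omega_{11}^{-1/2}(\lambda_2)(\hat\beta_1(t)-\gamma)\to\infty$ in probability for every random variable $\gamma$ that obeys \cite[(22)]{chenhe} with probability tending to one.
\end{exmp}

The same proof covers dependent errors. Since $|N_t|\le n$, the next statement contains \cite[Theorem 3.3]{chenhe}, amended as in Remark \ref{rmk:null}.

\begin{thm}[Gaussian process errors]
\label{thm:GP}
In place of Assumption 1, let $e_i=\sum_{m\ge0}a_m\xi_{i-m}$, where the $\xi_i$ are independent $N(0,\sigma^2)$, $a_0=1$ and $|a_m|\le K_0(m+1)^{-\varrho}$. Then Theorem \ref{thm:representation} holds with $\sigma$ in (\ref{eqn:penalty}) replaced by
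\[
\bar\sigma=\begin{cases}\sigma\sum_{m\ge0}|a_m|,&\varrho>1,\\ C_\varrho K_0\sigma|N_t|^{1-\varrho},&1/2<\varrho<1,\end{cases}
\]
where $C_\varrho$ depends only on $\varrho$.
\end{thm}

\section{Discussions}
\label{sec:discussion}

Time enters the proof only through the bound on $|\vd|_2$. After that, the argument concerns an ordinary linear model with a deterministic perturbation of bounded length.

Avoiding the Taylor expansion also removes two difficulties in the original argument. That argument writes the remainder as $\cX_t\boldsymbol\xi$ for one sparse vector $\boldsymbol\xi$, although Taylor's theorem supplies a different vector for each row. Its comparison of weighted and unweighted eigenvalues assumes full row rank, which is not a hypothesis of the theorem. Neither point arises below.

\section{Proof}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:representation}]
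We drop the fixed time $t$ from the notation and put
\[
L=L_{t,1},\qquad\mu=C^{1/2}\varepsilon_0,\qquad\kappa=(|N_t|\overline w_t)^{1/2}\varepsilon_0^{-1},\qquad A=\kappa C_0s^{1/2}b_n.
\]
The hypotheses give $\kappa\le1/\mu$ and $\lambda_1\ge2\lambda_0+4LA$. The sum $|\cX\vv|_2^2=\sum_iw(i,t)(\vx_i^\top\vv)^2$ lies between $|N_t|\underline w_t$ and $|N_t|\overline w_t$ times $\vv^\top\hat\Sigma^\diamond\vv$. So, by Assumptions 4(a) and 3(b),
\begin{equation}
\label{eqn:norms}
|\cX\vv|_2\ge\mu|\vv|_2\ \text{ if }\vv\in\cR,\qquad|\cX\vv|_2\le\kappa|\vv|_2\ \text{ if }|\vv|_0\le s.
\end{equation}
Assumption 4(b), applied to coordinate vectors, shows that every column of $\cX$ has squared length at least $\phi_0^2/s$. In particular, $L^2\ge\phi_0^2/s$.

\medskip\noindent{\it Step 1: the drift.}
If $\beta_j'(\tau)\ne0$, then $\beta_j$ has no zero in some punctured neighborhood of $\tau$. There are finitely many $j$, so the support of $\bbeta'(\tau)$ lies in that of $\bbeta(\tau')$ for $\tau'\ne\tau$ close to $\tau$. Hence $|\bbeta'(\tau)|_0\le s$, and $|\cX\bbeta'(\tau)|_2\le A/b_n$ by (\ref{eqn:norms}). The model (\ref{eqn:tvcm}) reads
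\[
\cY=\cX\bbeta+\cE+\vd,\qquad d_i=\int_t^{t_i}(\cX\bbeta'(\tau))_i\,d\tau.
\]
Applying the Cauchy--Schwarz inequality to each $d_i$ and summing over $i$ gives
\begin{equation}
\label{eqn:drift}
|\vd|_2^2\le b_n\int_{t-b_n}^{t+b_n}|\cX\bbeta'(\tau)|_2^2\,d\tau\le2A^2.
\end{equation}

\medskip\noindent{\it Step 2: the ridge estimator.}
Let $\vz=(\hat\Sigma+\lambda_2I_p)^{-1}\cX^\top\cE$, which is $N(\vzero,\Omega(\lambda_2))$, and let $\vu=\tilde\btheta-\btheta-\vz$. Since $\cX\bbeta=\cX\btheta$, the normal equations become
\[
\cX^\top\cX\vu+\lambda_2\vu=\cX^\top\vd-\lambda_2\btheta.
\]
All terms other than $\lambda_2\vu$ lie in $\cR$, so $\vu\in\cR$. Taking the inner product with $\vu$ and using (\ref{eqn:norms}), we get $|\cX\vu|_2^2\le(|\vd|_2+\lambda_2|\btheta|_2/\mu)\,|\cX\vu|_2$. Thus
\begin{equation}
\label{eqn:ridge}
|\vu|_2\le\frac{|\vd|_2}{\mu}+\frac{\lambda_2|\btheta|_2}{\mu^2}\le\frac{\sqrt2\,C_0s^{1/2}b_n+\lambda_2|\btheta|_2}{C\varepsilon_0^2}.
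\end{equation}

\medskip\noindent{\it Step 3: the Lasso.}
Each entry $\sum_iw(i,t)X_{ij}e_i$ of $\cX^\top\cE$ is centered Gaussian with variance at most $\sigma^2L_{t,2}^2$. So $\cJ=\{2|\cX^\top\cE|_\infty\le\lambda_0\}$ has probability at least $1-2pe^{-2\log p}=1-2/p$. We claim that on $\cJ$ the error $\vh=\tilde\bbeta-\bbeta$ satisfies
\begin{equation}
\label{eqn:lasso}
|\vh|_1\le4\lambda_1s/\phi_0^2.
\end{equation}
If $L|\vh|_1\le2A$, this holds because $2A/L\le\lambda_1/(2L^2)\le\lambda_1s/(2\phi_0^2)$. Otherwise (\ref{eqn:drift}) gives $2|\vd|_2^2\le2LA|\vh|_1$, and therefore
\[
2(\cE+\vd)^\top\cX\vh\le\lambda_0|\vh|_1+2|\vd|_2^2+\tfrac12|\cX\vh|_2^2\le\tfrac12\lambda_1|\vh|_1+\tfrac12|\cX\vh|_2^2.
\]
Let $S$ be a set of size $s$ containing the support of $\bbeta$. Comparing the Lasso objective at $\tilde\bbeta$ and at $\bbeta$, and using $|\bbeta|_1-|\tilde\bbeta|_1\le|\vh_S|_1-|\vh_{S^c}|_1$, we find
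\[
|\cX\vh|_2^2\le2(\cE+\vd)^\top\cX\vh+\lambda_1(2|\vh_S|_1-|\vh|_1).
\]
The last two displays give $|\cX\vh|_2^2+\lambda_1|\vh|_1\le4\lambda_1|\vh_S|_1$. In particular $|\vh_{S^c}|_1\le3|\vh_S|_1$, so Assumption 4(b) applies and
\[
\lambda_1|\vh|_1\le4\lambda_1|\vh_S|_1-\phi_0^2|\vh_S|_1^2/s\le4\lambda_1^2s/\phi_0^2,
\]
by maximizing the quadratic. This proves (\ref{eqn:lasso}).

\medskip\noindent{\it Conclusion.}
Substituting $\tilde\btheta=P\bbeta+\vz+\vu$ and $\tilde\bbeta=\bbeta+\vh$ in (\ref{eqn:estimator}) gives (\ref{eqn:decomposition}) with $\bgamma=\vu+(I_p-P)\vh$. If $\beta_j=0$, then $h_j=\tilde\beta_j$, so $\gamma_j^\circ=u_j-\sum_{k\ne j}P_{jk}h_k$. Now (\ref{eqn:bias}) and (\ref{eqn:null-bias}) follow on $\cJ$ from (\ref{eqn:ridge}) and (\ref{eqn:lasso}). Both numerators in (\ref{eqn:marginal}) equal $z_j$. Its variance $\Omega_{jj}(\lambda_2)$ is positive, because $\vz=\cX^\top(\cX\cX^\top+\lambda_2I)^{-1}\cE$, no column of $\cX$ is zero, and $\cE$ has nonsingular covariance.
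\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GP}]
The preceding proof uses only that the errors are centered and jointly Gaussian, that $\Sigma_{e,t}$ is nonsingular, and that $\rho_{\max}(\Sigma_{e,t})\le\sigma^2$. Nonsingularity holds here because $e_i$ is $\xi_i$ plus a function of earlier innovations. It remains to show that $\rho_{\max}(\Sigma_{e,t})\le\bar\sigma^2$.

Bounding the largest eigenvalue by the largest absolute row sum gives
\[
\rho_{\max}(\Sigma_{e,t})\le\sigma^2\sum_{|k|<|N_t|}\ \sum_{m\ge0}|a_ma_{m+|k|}|.
\]
For $\varrho>1$ this is at most $\sigma^2(\sum_m|a_m|)^2$. For $1/2<\varrho<1$, the inner sum is at most $K_0^2\sum_{m\ge1}m^{-2\varrho}$ when $k=0$. When $k\ne0$, it is at most
\[
K_0^2\int_0^\infty x^{-\varrho}(x+|k|)^{-\varrho}\,dx=c_\varrho K_0^2|k|^{1-2\varrho},\qquad c_\varrho<\infty.
\]
Summing over $k$ gives $\rho_{\max}(\Sigma_{e,t})\le C_\varrho^2K_0^2\sigma^2|N_t|^{2-2\varrho}$.
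\end{proof}

\begin{thebibliography}{9}

\bibitem{brt}
Peter Bickel, Ya'acov Ritov, and Alexandre Tsybakov.
\newblock Simultaneous analysis of Lasso and Dantzig selector.
\newblock {\em Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem{bodelet}
Julien Bodelet, Davide La Vecchia, Johannes Lederer, and Oliver Y. Ch\'en.
\newblock Local inference for high-dimensional time series.
\newblock arXiv:2611.09676, 2026.

\bibitem{buhlmann}
Peter B\"uhlmann.
\newblock Statistical significance in high-dimensional linear models.
\newblock {\em Bernoulli}, 19(4):1212--1242, 2013.

\bibitem{bvdg}
Peter B\"uhlmann and Sara van de Geer.
\newblock {\em Statistics for High-Dimensional Data: Methods, Theory and Applications}.
\newblock Springer, 2011.

\bibitem{chenhe}
Xiaohui Chen and Yifeng He.
\newblock Inference of high-dimensional linear models with time-varying coefficients.
\newblock {\em Statistica Sinica}, 28:255--276, 2018.
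\newblock Statements and numbering are cited from arXiv:1506.03909 (version of March 2017).

\bibitem{lawritov}
Michael Law and Ya'acov Ritov.
\newblock High-dimensional varying coefficient models with functional random effects.
\newblock arXiv:2110.06426, 2021.

\bibitem{shaodeng}
Jun Shao and Xinwei Deng.
\newblock Estimation in high-dimensional linear models with deterministic design matrices.
\newblock {\em Annals of Statistics}, 40(2):812--831, 2012.

\bibitem{zhangzhang}
Cun-Hui Zhang and Stephanie S. Zhang.
\newblock Confidence intervals for low dimensional parameters in high dimensional linear models.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 76(1):217--242, 2014.

\bibitem{zlw}
Shuheng Zhou, John Lafferty, and Larry Wasserman.
\newblock Time varying undirected graphs.
\newblock {\em Machine Learning}, 80(2--3):295--319, 2010.

\end{thebibliography}

\section*{Supplementary Material}

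\subsection*{Verification of Example \ref{exmp:counter}}

Write $H_j$ for the $j$-th column of $H$. The window $N_t$ consists of $\nu$ complete cycles. Hence $\hat\Sigma_t=\hat\Sigma_t^\diamond=H^\top H$, $L_{t,1}=1$ and $L_{t,2}=(\nu q)^{-1/2}$, and $\lambda_1$ is the smallest value allowed by (\ref{eqn:penalty}).

\medskip\noindent{\it The assumptions.}
For $\va\in\mathbb R^q$ we have $a_k=H_{k+2}^\top\va$ for $k\le m$, and $a_q=4H_2^\top\va-H_1^\top\va$. So $|\va|_2^2\le17|H^\top\va|_2^2$. Thus $H$ has rank $q$ and $\rho_{\min\ne0}(H^\top H)\ge1/17$. Also $\rho_{\max}(H^\top H,1)=1$.

Put $\va_1=\vg-\vf_q$, $\va_2=4\vf_q$ and $\va_{k+2}=\vf_k$ for $k\le m$. Then $|\va_j|_2\le4$, $\va_j^\top H_j=1$, and $|\va_j^\top H_k|\le m^{-1/2}\le1/6$ for $k\ne j$. If $\sum_{k\ne j}|v_k|\le3|v_j|$, it follows that
\[
4|H\vv|_2\ge|\va_j^\top H\vv|\ge|v_j|/2.
\]
Every window $N_\tau$, with $\tau\in\varpi$ if $\nu=1$ and $\tau\in[0,1]$ if $\nu=3$, consists of between $q$ and $4q$ consecutive indices. Therefore $\frac14H^\top H\preceq\hat\Sigma_\tau=\hat\Sigma_\tau^\diamond\preceq4H^\top H$. This gives Assumptions 3(b) and 4 at all these times, with $\varepsilon_0=1/10$ and $\phi_0=1/16$.

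The path $\bbeta(\cdot)$ is constant and $1$-sparse, and $b_n\to0$, $nb_n\to\infty$, $\lambda_2\to0$. Finally,
\[
\Omega(\lambda)=(\nu q)^{-1}(H^\top H+\lambda I_p)^{-2}H^\top H.
\]
Its eigenvalues are at most $17/q$. Since $H$ has no zero column, its diagonal entries have positive limits as $\lambda\downarrow0$, which is the non-degeneracy assumption of \cite{chenhe}.

\medskip\noindent{\it The projection.}
The null space of $H$ is spanned by the unit vector
\[
\vv=2^{-1/2}(1,0,-m^{-1/2},\dots,-m^{-1/2})^\top,
\]
so $P=I_p-\vv\vv^\top$. Hence $P_{11}=1/2$ and $\max_{k\ne1}|P_{1k}|=1/(2\sqrt m)$. For $j=1$, the right side of (\ref{eqn:null-bias}) is therefore $O(\lambda_2+b_n+\lambda_1m^{-1/2})=o(q^{-1/2})$. By Theorem \ref{thm:representation}, $\hat\beta_1^\circ(t)=O_\Prob(q^{-1/2})$.

\medskip\noindent{\it The Lasso solution.}
After averaging over repeated rows, the Lasso objective is, up to an additive constant,
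\[
|H_2+\veta-H\vb|_2^2+\lambda_1|\vb|_1,\qquad\veta\sim N(\vzero,(\nu q)^{-1}I_q).
\]
Consider the vector
\[
\vb^*=(\lambda_1+\vg^\top\veta-\eta_q,\ \ 1-6\lambda_1+4\eta_q,\ \ 0,\dots,0)^\top.
\]
Its residual is $\vr=\veta+(\lambda_1/2-\vg^\top\veta)\vg+(3\lambda_1/2-\eta_q)\vf_q$, so $H_1^\top\vr=H_2^\top\vr=\lambda_1/2$. Both $\vg^\top\veta$ and $\eta_q$ are $O_\Prob(q^{-1/2})=o_\Prob(\lambda_1)$, and $|\veta|_\infty\le\lambda_0/2\le\lambda_1/4$ with probability at least $1-2/p$. So, with probability tending to one, $b_1^*>0$, $b_2^*>0$, and
\[
|H_{k+2}^\top\vr|=|\eta_k+m^{-1/2}(\lambda_1/2-\vg^\top\veta)|<\lambda_1/2,\qquad k=1,\dots,m.
\]
These are the subgradient conditions, so $\vb^*$ is a minimizer. All minimizers have the same residual, by strict convexity of the squared loss. The strict inequalities then confine their supports to $\{1,2\}$, and $H_1,H_2$ are linearly independent. Thus $\tilde\bbeta(t)=\vb^*$ with probability tending to one. By (\ref{eqn:null-estimator}),
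\[
\hat\beta_1(t)=\hat\beta_1^\circ(t)+\tfrac12\tilde\beta_1(t)=\lambda_1/2+O_\Prob(q^{-1/2}),
\]
which is (\ref{eqn:counter}). \qed

\end{document}
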